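# A Simpler Privacy Proof for Differentially Private Analysis of Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysis of variance (ANOVA) tests whether a numerical measurement differs between groups. Swanberg et al. gave a differentially private ANOVA test based on two sums of absolute deviations, whose sensitivities they bounded by 3 and 4. Here we derive their privacy theorem from one observation: when a number is added to a list, the deviations of the old entries from the mean move, in total, by exactly the absolute deviation of the new entry. The proof has no cases, and it lowers the bound 3 to 2. The same reasoning shows that both sensitivities are exactly $2-2/N$ on databases with $N$ rows. We also replace the calculus behind their bounds for other exponents by one application of Jensen's inequality.

## 1 Introduction

Suppose a hospital wants to know whether recovery time depends on which of several treatments a patient received. An ANOVA test answers this by comparing the variation between the treatment groups with the variation inside them. To publish the answer under differential privacy, the hospital can add noise to both quantities. The amount of noise depends on how much one patient's record can change them.

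Swanberg et al. [9] found that measuring variation with absolute values instead of squares gives a far more powerful private test. Their main theorem is that this test, built on a statistic they call $F_1$, is $\varepsilon$-differentially private. The work in the proof comes from the fact that a patient's group is itself private. Changing one record can move the mean of the group it leaves, the mean of the group it joins, and the mean of the whole database.

In this paper we avoid following these simultaneous changes. We study only what happens when a record is *added*, and we write each quantity so that adding a record moves just one mean. One lemma then handles both quantities.

### 1.1 Contributions and organization

Section 2 gives the definitions, discusses earlier work, and describes the algorithms of [9]. Section 3 contains the entire proof of their privacy (Theorems 6 and 7 of [9]), including the sensitivity bounds (Theorems 4 and 5 of [9]). The assumptions and noise scales are those of the original, and no result of [9] is used.

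Section 4 contains two additions that the main proof does not need. We determine both sensitivities exactly, and we recover the bounds of [9] for every positive exponent.

## 2 Background

We first fix notation and recall the privacy definition, and then turn to earlier work.

### 2.1 One-way ANOVA

A database $\mathbf x$ consists of $N$ rows $(c_i,y_i)$, each with a group $c_i\in\{1,\dots,k\}$ and a value $y_i\in[0,1]$. Let $C_j=\{i : c_i=j\}$ and $n_j=|C_j|$. We write $\bar y_j$ for the mean value in group $j$ and $\bar y$ for the grand mean. The numbers $N$ and $k$ are public. The group sizes are private and may be zero.

**Definition 1** ($F_1$-statistic [9]). The variation between groups and the variation within groups are measured by
$$
SA(\mathbf x)=\sum_{j=1}^k n_j\,|\bar y_j-\bar y|,\qquad SE(\mathbf x)=\sum_{i=1}^N|y_i-\bar y_{c_i}|.
$$
Empty groups contribute zero, and both sums are zero on the empty database. For $N>k\ge2$,
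$$
F_1(\mathbf x)=\frac{SA(\mathbf x)/(k-1)}{SE(\mathbf x)/(N-k)}.
$$

### 2.2 Differential Privacy

The following notions are standard and go back to Dwork et al. [5].

**Definition 2** (Neighbors and Sensitivity). Two databases with $N$ rows are *neighbors* if they agree outside one row. In that row both the group and the value may differ. The *sensitivity* of a real-valued function $f$ is the supremum of $|f(\mathbf x)-f(\mathbf x')|$ over neighbors $\mathbf x,\mathbf x'$.

**Definition 3** (Differential Privacy). A randomized algorithm $M$ is *$\varepsilon$-differentially private* if
$$
\Pr[M(\mathbf x)\in S]\le e^\varepsilon\Pr[M(\mathbf x')\in S]
$$
for all neighbors $\mathbf x,\mathbf x'$ and all measurable sets $S$.

We write $\mathsf{Lap}(b)$ for the distribution with density $e^{-|t|/b}/(2b)$. We need one general fact about privacy.

**Theorem 1** (Post-Processing [6, Proposition 2.1]). *If $M$ is $\varepsilon$-differentially private and $g$ is a possibly randomized map with no access to the database, then $g\circ M$ is $\varepsilon$-differentially private.*

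### 2.3 Related Work

Private ANOVA was introduced by Campbell et al. [2], who added noise to the classical sums of squares. After [9], Couch et al. [3] obtained higher power with a different statistic based on ranks. Our concern is the proof of privacy for $F_1$, and we know of no earlier proof other than the one in [9].

For a single list of fixed length, the constant 2 is already known. Li et al. [8] use it for the total absolute deviation of the counts in a histogram bucket. They also use the fact that deviations sum to zero, in order to compute that quantity quickly. Du et al. [4] give the corresponding bound for the mean absolute deviation of a bounded sample. In neither setting does an entry move from one list to another.

Our tools are classical. Lemma 1 below restates the usual formula for updating a mean, found for example in Welford [10]. Comparing a function with its value after one input is deleted, and showing that the difference is nonnegative and bounded, is familiar from the concentration inequalities of Boucheron, Lugosi and Massart [1]. Our contribution is to apply these ideas to $SA$ and $SE$.

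### 2.4 Prior work on the $F_1$ test

The two algorithms of Swanberg et al. are restated below. They take a database with $N>k\ge2$, a privacy parameter $\varepsilon>0$, and a parameter $\rho\in(0,1)$ that divides the privacy budget.

> **Algorithm 1** (private statistic; Algorithm 2 of [9])
>
> 1. Independently draw $L_1\sim\mathsf{Lap}\big(\tfrac{4}{\rho\varepsilon}\big)$ and $L_2\sim\mathsf{Lap}\big(\tfrac{3}{(1-\rho)\varepsilon}\big)$.
> 2. Set $\widehat{SA}=SA(\mathbf x)+L_1$ and $\widehat{SE}=SE(\mathbf x)+L_2$.
> 3. Return $\widehat{SA}$, $\widehat{SE}$ and $\widehat F_1=\dfrac{\widehat{SA}/(k-1)}{\widehat{SE}/(N-k)}$.

> **Algorithm 2** (full test at level $\alpha$; Algorithm 3 of [9])
>
> 1. Run Algorithm 1 on $\mathbf x$. If $\widehat{SE}<0$, stop without rejecting the null hypothesis.
> 2. Set $\hat\sigma=\sqrt{\pi/2}\;\widehat{SE}/(N-k)$.
> 3. Simulate a prescribed number of databases, each with $N$ normal values of mean $0.5$ and standard deviation $\hat\sigma$ in $k$ equal groups. Run Algorithm 1 on each.
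> 4. Let $p$ be the fraction of simulated statistics that exceed $\widehat F_1$. Reject exactly when $p<\alpha$.

The privacy proof in [9] compares two neighbors directly. For $SE$ it estimates the contributions of the old group, the new group and the changed row, distinguishing whether the two groups coincide. For $SA$ it makes a second count, in stages, that also includes the grand mean. Each contribution is at most 1, which gives the constants 3 and 4 in Algorithm 1. That argument is already elementary. The one below replaces its separate estimates by a single identity.

## 3 A New Privacy Proof

Two neighbors are each obtained by adding one row to the same $N-1$ rows. So if adding a row always changes a statistic by an amount in a fixed interval, the sensitivity of the statistic is at most the length of that interval. We find such intervals for $SE$ and $SA$, and then deduce privacy.

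### 3.1 Adding a Row

The *deviation* of an entry in a list is that entry minus the mean of the list.

**Lemma 1** (Balance). *Add a number to a possibly empty list, and let $d$ be its deviation in the enlarged list. Then the absolute changes in the deviations of the old entries sum to $|d|$.*

*Proof.* The deviations in any list sum to zero, so the sum of the old entries' deviations goes from $0$ to $-d$. They all move by the same amount, so there is no cancellation. ∎

Our values lie in $[0,1]$, so we always have $|d|\le1$.

**Theorem 2** ($SE$ Sensitivity). *Adding a row changes $SE$ by an amount in $[0,2]$. Hence $SE$ has sensitivity at most $2$.*

*Proof.* Apply Lemma 1 to the group that receives the row, which is the only group affected. The sum $SE$ gains a new term $|d|$, and its old terms change by at most $|d|$ in total. The net change lies in $[0,2|d|]$. ∎

**Theorem 3** ($SA$ Sensitivity). *Adding a row changes $SA$ by an amount in $[-2,2]$. Hence $SA$ has sensitivity at most $4$.*

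*Proof.* Since $n_j\bar y_j=\sum_{i\in C_j}y_i$, we can write $SA$ without any group means:
$$
SA(\mathbf x)=\sum_{j=1}^k\Big|\sum_{i\in C_j}(y_i-\bar y)\Big|. \tag{1}
$$
Apply Lemma 1 to the list of all values. One inner sum gains a new term $d$, and the old terms $y_i-\bar y$ move by $|d|$ in total. By the triangle inequality, $SA$ changes by at most $2|d|$. ∎

### 3.2 Privacy of the Test

**Theorem 4** (Main Theorem of [9]). *Algorithms 1 and 2 are $\varepsilon$-differentially private.*

*Proof.* Let $\mathbf x,\mathbf x'$ be neighbors. By the triangle inequality, shifting the density of $\mathsf{Lap}(b)$ by $s$ changes it by a factor of at most $e^{|s|/b}$. So at every point, the ratio of the densities of $(\widehat{SA},\widehat{SE})$ under $\mathbf x$ and under $\mathbf x'$ is at most
$$
\exp\!\Big(\frac{\rho\varepsilon}{4}\,|SA(\mathbf x)-SA(\mathbf x')|+\frac{(1-\rho)\varepsilon}{3}\,|SE(\mathbf x)-SE(\mathbf x')|\Big). \tag{2}
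$$
By Theorems 2 and 3 this is at most $e^\varepsilon$, so the pair is $\varepsilon$-differentially private. Everything else in either algorithm is computed from this pair, public parameters and fresh randomness, so Theorem 1 applies. ∎

## 4 Other considerations

The proof of the main theorem is complete. We now use the same ideas to find the best constants and to treat other exponents.

### 4.1 Exact sensitivities

**Theorem 5** (Exact Sensitivity). *For $N,k\ge2$, the sensitivities of $SE$ and $SA$ both equal $2-2/N$.*

*Proof.* A deviation in a list of $n\le N$ values is an average of $n$ differences in $[-1,1]$, one of which is zero. Its absolute value is therefore at most $1-1/N$. Using this in the proof of Theorem 2 gives the upper bound for $SE$.

For $SA$, let $\mathbf x,\mathbf x'$ differ in row $r$, and put $d=y_r-\bar y$ and $d'=y'_r-\bar y'$. The deviations of the other rows from the grand mean all move by the same amount, and their sum goes from $-d$ to $-d'$. Their total movement is thus
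$$
|d-d'|=(N-1)\,|\bar y-\bar y'|\le 1-1/N .
$$
Changing row $r$ also removes $d$ from an inner sum of (1) and adds $d'$ to an inner sum. Hence
$$
|SA(\mathbf x)-SA(\mathbf x')|\le |d|+|d'|+|d-d'|.
$$
These three terms are the distances between the points $0,d,d'$ on a line, so their sum is twice the largest of them. Each is at most $1-1/N$, which gives the upper bound.

For the lower bounds, put $n\ge1$ rows in group 1 and $N-n$ rows in group 2, all with value 0. Changing one value in group 1 to 1 raises $SE$ from $0$ to $2-2/n$, and raises $SA$ from $0$ to $2-2n/N$. Take $n=N$ for $SE$ and $n=1$ for $SA$. ∎

Substituting these sensitivities in (2) strengthens the main theorem.

**Corollary 1.** *As written, Algorithms 1 and 2 are $\big(\tfrac23-\tfrac\rho6\big)\varepsilon$-differentially private. They remain $\varepsilon$-differentially private if the constants $4$ and $3$ in the noise scales are both replaced by $2-2/N$.*

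Swanberg et al. recommend $\rho=0.7$. With that choice, the power they report for a privacy parameter $\varepsilon$ is in fact achieved with privacy parameter $0.55\,\varepsilon$.

### 4.2 Other exponents

For $q>0$, Swanberg et al. also study a statistic $F_q$, in which $SA$ and $SE$ are replaced by
$$
SQA(\mathbf x)=\sum_{i=1}^N|\bar y_{c_i}-\bar y|^q,\qquad SQE(\mathbf x)=\sum_{i=1}^N|y_i-\bar y_{c_i}|^q .
$$
As before $N>k\ge2$, so $N\ge3$. They prove four sensitivity bounds, one for each sum with $q<1$ and with $q\ge1$. Each requires a maximization over group sizes [9, Section 5.1 and Appendix C]. To state the four together, define for $t\in[0,1]$
$$
\omega_q(t)=\begin{cases}t^q & \text{if } 0<q<1,\\[2pt] 1-(1-t)^q & \text{if } q\ge1.\end{cases}
$$

**Theorem 6** ($SQE$ and $SQA$ Sensitivity [9]). *The sensitivity of $SQE$ is at most $1+N\omega_q(2/N)$, and the sensitivity of $SQA$ is at most $1+N\omega_q(3/N)$.*

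Appendix A proves all four bounds at once. The estimate for a single term is the one used in [9]. Jensen's inequality [7] takes the place of the maximizations.

## A Appendix: Sensitivity Proof for Other Exponents

*Proof of Theorem 6.* The function $\omega_q$ is increasing and concave, with $\omega_q(0)=0$. For $u,v\in[0,1]$ we have
$$
|u^q-v^q|\le\omega_q(|u-v|). \tag{3}
$$
Indeed, among subintervals of $[0,1]$ of length $t$, a concave power increases most on $[0,t]$ and a convex power increases most on $[1-t,1]$.

Let $\mathbf x,\mathbf x'$ differ in row $r$. Each is obtained by adding a row to their common rows, and the change in an old entry's deviation is minus the change in its group mean. Applying Lemma 1 to each of the two additions therefore gives
$$
\sum_{i\ne r}|\bar y_{c_i}-\bar y'_{c_i}|\le2 .
$$
Also $|\bar y-\bar y'|\le1/N$.

Write the statistic as $\sum_i u_i^q$, where $u_i=|y_i-\bar y_{c_i}|$ for $SQE$ and $u_i=|\bar y_{c_i}-\bar y|$ for $SQA$. In both cases $u_i\in[0,1]$. Put $t_i=|u_i-u_i'|$ for $i\ne r$, and $t_r=0$. The two estimates above give $\sum_i t_i\le b$, with $b=2$ for $SQE$ and $b=3$ for $SQA$.

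The term of row $r$ changes by at most 1. By (3) and Jensen's inequality,
$$
\Big|\sum_i u_i^q-\sum_i (u_i')^q\Big|\;\le\;1+\sum_{i=1}^N\omega_q(t_i)\;\le\;1+N\omega_q\Big(\frac1N\sum_{i=1}^N t_i\Big)\;\le\;1+N\omega_q(b/N).\qquad∎
$$
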